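\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Small-Noise Tightness of KKL-based Interval Observers\\ and Structural Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when interval observers of Kazantzis-Kravaris/Luenberger (KKL) type can be made as tight as the exact set-membership estimate. We consider invertible $C^1$ discrete-time systems under the usual Lipschitz and backward distinguishability assumptions, with bounded measurement noise and no process disturbance. The linear filter may have any order and any readout, but it must contract faster than the inverse dynamics expand and be independent of the noise level. Tightness is required at small noise, for each measurement record and each direction, up to a tolerance that is an arbitrarily small fraction of the noise level. We prove that it is achievable along a compact invariant set if and only if the adjoint variational equation has no nonzero bounded solution there. On a whole compact manifold, this means that the system is structurally stable. The tolerance then decays exponentially with the order; otherwise it stays above a positive constant at every order. Nonlinear observer dynamics do not remove the obstruction in general: for observers with a bounded state and a fixed Lipschitz constant, the worst-case order needed to stay tight for $K$ steps is $\Theta(K/\log K)$.
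\end{abstract}

\section{Introduction}
Interval observers, introduced in \cite{gouze}, enclose the state of an uncertain system between two computed bounds. The best possible enclosure has been known for much longer: it is the set of all states compatible with the model, the noise bounds and the whole measurement record \cite{witsenhausen,schweppe}. Its description generally grows with time, whereas an observer has a fixed order. The gap between the two is the conservatism of the observer, and it determines which faults go unnoticed.

Several works address this gap. In \cite{briat,jacobian}, a worst-case gain is minimized within a given observer structure. For linear systems, \cite{bako} derives a tightest interval estimator and notes that it appears to be infinite-dimensional, while \cite{cong} uses finite measurement windows to obtain stable set-membership filters. Nonlinear set-based observers are compared in \cite{holzinger}. To our knowledge, there is no characterization of the nonlinear systems for which an interval observer can approach the exact estimate on every record.

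The Kazantzis-Kravaris/Luenberger (KKL) approach \cite{kk,ap,brivadis,tranbernard} is a natural setting for this question, since it needs no special structure. The output drives a stable linear filter, and the state is read from the filter through a static map. Dinh and Tran \cite{dinhtran} use it to build an interval observer for invertible systems that are Lipschitz backward distinguishable. They observe that the conservatism depends on the filter parameters and leave the improvement of performance for future work. One may hope that a larger filter and a better readout would always make the conservatism negligible.

In this paper, we show that this depends on the dynamics alone. We treat $C^1$ systems without process disturbance, in the limit of small measurement noise, and noise-independent filters that satisfy the speed condition of \cite{dinhtran}. Theorem~\ref{th:main} states that the conservatism can be made negligible along a compact invariant set if and only if the adjoint variational equation has no nonzero bounded solution there. On a whole compact manifold, this is equivalent to structural stability. Hyperbolic chaos is therefore no obstacle, whereas a sampled limit cycle is. Theorem~\ref{th:memory} shows that leaving the KKL class does not help in general. For one smooth system with noisy measurement of the full state, every Lipschitz observer with a bounded state needs an order almost linear in the horizon.

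The sufficiency part of Theorem~\ref{th:main} is a shadowing argument. Hyperbolicity has been used in a related way for noise removal in \cite{lalley}. The main part is necessity. The closest result is that of Pilyugin and Tikhomirov \cite{pt}, who derive structural stability from Lipschitz shadowing, and we follow them in linearizing and concluding with Ma\~n\'e's criterion. Their hypothesis concerns all pseudo-orbits. Ours concerns only records produced by true orbits, which calls for a different argument.

\textit{Notations:} The $\infty$-norm is $\|\cdot\|$, its unit ball is $\BB$, and the Euclidean norm is $|\cdot|$. Vector inequalities are component-wise, $\mathbf 1$ is the vector of ones, and $\rho(A)$ is the spectral radius. A \emph{direction} is a vector $q$ with $\sum_i|q_i|=1$. Tangent spaces carry the Euclidean inner product. The letters $C,c$ denote positive constants that may change from line to line.

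\begin{definition}\label{def:io}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k),\quad y_k=h(x_k)+w_k,\quad \|w_k\|\le\delta,
\end{equation}
with $x_k\in\X\subset\RR^{n_x}$ and $y_k\in\RR^{n_y}$. The \emph{consistent set} of a record $y$ is
\[
\CC_k(y,\delta)=\{f^k(\xi):\xi\in\X,\ \|y_i-h(f^i(\xi))\|\le\delta,\ 0\le i<k\}.
\]
An \emph{interval observer in the direction $q$} computes from $y_0,\dots,y_{k-1}$ bounds $\varphi_k^\pm$, possibly infinite, such that $\varphi_k^-\le q^\top x\le\varphi_k^+$ for all $x\in\CC_k(y,\delta)$.
\end{definition}

We use the following known results.

\begin{lemma}[\cite{conley,selgrade,cfs}]\label{lem:selgrade}
The chain recurrent set $R$ of a homeomorphism of a compact metric space is compact and invariant, and it contains the nonwandering set. A continuous vector bundle automorphism over $R$ with no nonzero bounded two-sided orbit is uniformly hyperbolic.
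\end{lemma}

\begin{lemma}[\cite{mane77,robinson,mane88,pilyugin}]\label{lem:mane}
A $C^1$ diffeomorphism $f$ of a compact manifold without boundary is $C^1$ structurally stable if and only if every tangent vector is a sum $v^++v^-$ with $Df^{\pm i}v^\pm\to0$ as $i\to+\infty$. In that case there is $C$ such that, for small $d$, every sequence with $\|\xi_{i+1}-f(\xi_i)\|\le d$ stays within $Cd$ of an orbit.
\end{lemma}

\begin{lemma}[\cite{be}]\label{lem:be}
There is $c_0>0$ such that every nonzero polynomial $P$ with coefficients in $\{-1,0,1\}$ satisfies $\max_{|a|\le\delta}|P(e^{\mathrm ia})|\ge e^{-c_0/\delta}$ for all $\delta\in(0,1]$.
\end{lemma}

\section{Main Results}
\subsection{Problem Statement}
\begin{assumption}\label{ass}
System \eqref{eq:sys} satisfies the following.
\begin{itemize}
\item[(A1)] $\X$ is a smooth embedded submanifold of $\RR^{n_x}$ of dimension $n\ge1$ without boundary, for instance an open set. The map $f$ is a $C^1$ diffeomorphism of $\X$, and $h$ is $C^1$.
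\item[(A2)] $f^{-1}$ and $h$ are Lipschitz on $\X$, with constants $c_f\ge1$ and $c_h$.
\item[(A3)] There are $m_0\ge1$ and $c_o>0$ such that, on $\X\times\X$,
\[
\max_{1\le j\le m_0}\|h(f^{-j}(x))-h(f^{-j}(x'))\|\ge c_o\|x-x'\|.
\]
\item[(A4)] $\Lambda\subset\X$ is a nonempty compact set with $f(\Lambda)=\Lambda$.
\end{itemize}
\end{assumption}

Items (A2) and (A3) are the Lipschitz and distinguishability assumptions of \cite{dinhtran}. The set $\Lambda$ is the operating regime on which performance is measured, and we may take $\Lambda=\X$ when $\X$ is compact. A record is \emph{$\delta$-admissible} if it is produced by \eqref{eq:sys} with $x_0\in\Lambda$.

\begin{definition}\label{def:kkl}
An interval observer is \emph{KKL-based} if
\begin{equation}\label{eq:kkl}
z_{k+1}=Az_k+By_k,\quad z_0=0,\quad \varphi_k^\pm=\Phi^\pm(k,\delta,z_k),
\end{equation}
where $z_k\in\RR^{n_z}$, the pair $(A,B)$ does not depend on $\delta$, and $\rho(A)c_f<1$. The maps $\Phi^\pm$ are arbitrary.
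\end{definition}

\begin{definition}\label{def:tight}
An interval observer is \emph{$\eps$-tight at $(\delta,k)$} if, for every $\delta$-admissible record,
\begin{align*}
\varphi_k^+&\le\sup q^\top\CC_k(y,(1+\eps)\delta)+\eps\delta,\\
\varphi_k^-&\ge\inf q^\top\CC_k(y,(1+\eps)\delta)-\eps\delta.
\end{align*}
\end{definition}

\begin{remark}
With noise bounds $\pm\delta\mathbf 1$ and initial set $\X$, the observer of \cite{dinhtran} has the form \eqref{eq:kkl}, because its upper and lower filter states are functions of $(k,\delta,z_k)$. Its tuning rule implies $\rho(A)c_f<1$, which makes the KKL transformation Lipschitz. Its asymptotic width is already $O(\delta)$. Definition~\ref{def:tight} asks, in addition, that almost none of this width be wasted on any record.
\end{remark}

\subsection{Properties of the Linearized Dynamics}
Assumption~\ref{ass} holds from now on. For $x\in\Lambda$, $v,p\in T_x\X$ and $i\in\ZZ$, write $x_i=f^i(x)$, $F_i=Df(x_i)$ and
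\[
v_i=Df^i(x)v,\quad p_i=Df^i(x)^{-\top}p,\quad H_iv=Dh(x_i)v_i.
\]
Thus $p_i^\top v_i$ is independent of $i$. Differentiating (A3) gives
\begin{equation}\label{eq:linobs}
c_o\|v_i\|\le\max_{1\le j\le m_0}\|H_{i-j}v\|.
\end{equation}
Our criterion is the following transversality condition.
\begin{itemize}
\item[(T)] For every $x\in\Lambda$, the adjoint equation $p_i=F_i^\top p_{i+1}$ has no nonzero solution that is bounded on $\ZZ$.
\end{itemize}
The next lemma collects consequences of (T) of a classical kind; compare \cite{pt,pilyugin}.

\begin{lemma}\label{lem:T}
Under (T), there are $C,c,r>0$ such that the following hold for every $x\in\Lambda$.
\begin{itemize}
\item[(P1)] Every vector of $T_x\X$ is a sum $v^++v^-$ with $v^\pm_{\pm i}\to0$ as $i\to+\infty$.
\item[(P2)] For every bounded sequence $g_i\in T_{x_i}\X$, the equation $u_i-F_{i-1}u_{i-1}=g_i$ has a solution with $\sup|u_i|\le C\sup|g_i|$.
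\item[(P3)] If $x'\in\X$ and $\|f^i(x')-x_i\|\le\eta\le r$ for $0\le i\le m$, then $\|f^t(x')-x_t\|\le Ce^{-cm}\eta$ for some $0\le t\le m$.
\end{itemize}
Conversely, (P1) for all $x\in\Lambda$ implies (T).
\end{lemma}
\begin{proof}
For a finitely supported sequence $\psi_i\in T_{x_i}\X$, set $(\mathcal L\psi)_i=\psi_i-F_i^\top\psi_{i+1}$. There is $C_1$, independent of $x$, with $\sup|\psi_i|\le C_1\sup|(\mathcal L\psi)_i|$. Otherwise, we could normalize a sequence of counterexamples, shift their maxima to $i=0$, and extract a limit contradicting (T).

Apply this inequality to $e^{-\mu|i-j|}\psi_i$, with $\mu>0$ so small that $C_1(e^\mu-1)\max_\Lambda|Df|\le1/2$. This yields
\[
|\psi_j|\le2C_1\sup_ie^{-\mu|i-j|}|(\mathcal L\psi)_i|.
\]
By the Hahn--Banach theorem, the functional $\mathcal L\psi\mapsto\psi_j^\top g_j$ is represented by a sequence $u^j$ with $\sum_ie^{\mu|i-j|}|u^j_i|\le2C_1|g_j|$. This means that $u_i^j-F_{i-1}u^j_{i-1}$ equals $g_j$ for $i=j$ and zero otherwise. Summing over $j$ gives (P2), and $g_0=u^0_0-F_{-1}u^0_{-1}$ gives (P1). Conversely, a bounded adjoint solution annihilates every $v^\pm$ in (P1), so it vanishes.

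For (P3), let $R$ be the chain recurrent set of $f|_\Lambda$. By Lemma~\ref{lem:selgrade}, the adjoint dynamics are hyperbolic over $R$, and hence so is $Df$. Choose $l$ with $\max\{|v_l|,|v_{-l}|\}\ge3|v|$ over $R$. By continuity,
\begin{equation}\label{eq:double}
\max_\pm|f^{\pm l}(\xi')-f^{\pm l}(\xi)|\ge2|\xi'-\xi|
\end{equation}
for $\xi$ in an open neighborhood $V$ of $R$ in $\Lambda$ and $\|\xi'-\xi\|\le r$. The compact set $\Lambda\setminus V$ is covered by finitely many wandering neighborhoods, so an orbit visits it a uniformly bounded number of times. Hence $[0,m]$ contains a run of at least $cm-C$ consecutive times spent in $V$. Let $t$ be its midpoint, and let $a_s$ be the Euclidean distance between the two orbits at time $t+sl$. Suppose $a_0>0$. By \eqref{eq:double}, one neighbor is at least $2a_0$, say $a_1$. Then \eqref{eq:double} forces $a_2\ge2a_1$, and so on to the end of the run. This proves (P3).
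\end{proof}

We now give a converse in terms of the linearized consistent sets. For $m\ge m_0$, define
\begin{align*}
D_x^m&=\{v\in T_x\X:\|H_{-j}v\|\le1,\ 1\le j\le m\},\\
D_x&=\textstyle\bigcap_mD_x^m,\\
E_x^{m,\eta}&=\{v\in D_x:\|H_{-j}v\|\le\eta\ \text{for all }j>m\}.
\end{align*}
These sets are compact, convex and symmetric, and they lie in $c_o^{-1}\BB$.

\begin{lemma}\label{lem:rigid}
Suppose that for every $\eta>0$ there is $m$ with
\begin{equation}\label{eq:E}
D_x^m\subset E_x^{m,\eta}+\eta\BB\qquad\text{for all }x\in\Lambda.
\end{equation}
Then (T) holds.
\end{lemma}
\begin{proof}
Each map $x\mapsto D_x^m$ is continuous in the Hausdorff distance. By \eqref{eq:E}, these maps converge uniformly, so $x\mapsto D_x$ is continuous. Let $U_x=\operatorname{span}D_x$. By \eqref{eq:linobs}, it consists of the vectors with a bounded backward orbit, so it is invariant under $Df$. Its dimension may vary with $x$, and we argue by induction on this dimension.

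The function $\nu_x(p)=\max_{v\in D_x}p^\top v$ is continuous in $(x,p)$. Since $D_{f(x)}\subset Df(x)D_x$,
\begin{equation}\label{eq:mono}
\nu_{x_{i+1}}(p_{i+1})\le\nu_{x_i}(p_i).
\end{equation}
For $1\le d\le n$, minimize over subspaces of $T_x\X$ to define
\[
\omega_d(x)=\min_{\dim P=n-d+1}\ \max_{p\in P,\,|p|=1}\nu_x(p).
\]
This function is continuous and vanishes exactly when $\dim U_x<d$. If $\dim U_x=d$, then $D_x$ contains the Euclidean ball of $U_x$ of radius $\omega_d(x)$, as one sees by taking $P=U_x^\perp+\RR p$ with $p\in U_x$. By continuity of $\omega_d$ and $\nu$, the sets
\begin{align*}
\Lambda_d&=\{x\in\Lambda:\dim U_x\le d\},\\
Z_d&=\{(x,p):x\in\Lambda_d,\ p\perp U_x\}
\end{align*}
are closed, and they are invariant. We prove for $d=0,\dots,n$:
\begin{itemize}
\item[(S$_d$)] there is $l\ge1$ with $|p_l|\ge3|p|$ for all $(x,p)\in Z_d$.
\end{itemize}
Assume (S$_{d-1}$) if $d\ge1$. Fix $x$ with $\dim U_x=d$, and let $Y\subset\Lambda_d$ be the closure of its backward orbit. Steps 1 and 2 are needed only for $d\ge1$.

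\emph{Step 1: $\omega_d$ is bounded below on $Y$.} By (S$_{d-1}$) and compactness, there is $a>0$ such that $\omega_d(\xi)\le a$ and $\nu_\xi(p)\le a|p|$ together imply $|p_l|\ge2|p|$. Transporting a minimizing subspace $P$ and using \eqref{eq:mono}, we obtain
\[
\omega_d(\xi)\le a\ \Longrightarrow\ \omega_d(f^l(\xi))\le\omega_d(\xi)/2.
\]
Thus $\omega_d(x_{-jl})\ge\min\{a,\omega_d(x)\}>0$ for all $j\ge0$. The same transport gives $\omega_d(f(\xi))\le C\omega_d(\xi)$ on $\Lambda$, which covers the intermediate times. Hence $\omega_d\ge c>0$ on $Y$. It follows that $U$ is a continuous bundle of rank $d$ over $Y$, on which the norms with unit balls $D_\xi$ are uniformly equivalent to $|\cdot|$.

\emph{Step 2: $U$ contracts backward over $Y$.} Choose $\eta\le1/4$ with $U_\xi\cap\eta\BB\subset D_\xi/2$ for all $\xi\in Y$. By \eqref{eq:E}, $D_\xi\subset E_\xi^{m,\eta}+D_\xi/2$. Comparing support functions gives $D_\xi\subset2E_\xi^{m,\eta}$, and therefore
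\[
Df^{-m}(\xi)D_\xi\subset\tfrac12D_{f^{-m}(\xi)}.
\]
So the vectors of $U$ over $Y$ decay backward at a uniform exponential rate.

\emph{Step 3: $U^\perp$ contracts backward over $Y$.} Let $\xi\in Y$ and $v\notin U_\xi$. Write $v_i=u_i+r_i$ with $u_i\in U_{\xi_i}$ and $r_i\perp U_{\xi_i}$. Then
\[
u_{i-1}=Df^{-1}u_i+(Df^{-1}r_i-r_{i-1}),
\]
and the term in parentheses belongs to $U$. If $r_i$ were bounded for $i\le0$, Step 2 would make $u_i$ bounded too, giving $v\in U_\xi$. So $|r_i|=\operatorname{dist}(v_i,U_{\xi_i})$ is unbounded. By compactness of the unit normal bundle of $U$ over $Y$, this distance doubles within a uniformly bounded number of backward steps. Iterating,
\[
\operatorname{dist}(v_{-i},U_{\xi_{-i}})\ge ce^{ci}\operatorname{dist}(v,U_\xi),\qquad i\ge0.
\]
By duality, $|p_{-i}|\le Ce^{-ci}|p|$ for $p\perp U_\xi$.

\emph{Step 4: uniformity.} Every $(x,p)\in Z_d$ now satisfies $p_{-i}\to0$, by Step 3 if $\dim U_x=d$ and by (S$_{d-1}$) otherwise. The unit vectors of $Z_d$ form a compact set, so each is halved within a uniformly bounded number of backward steps. Iterating gives $l$ with $|p_{-l}|\le|p|/3$ on $Z_d$. By invariance, this is (S$_d$).

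Finally, let $p_i$ be a bounded adjoint solution. For $v\in U_x$, Step 2 gives $p^\top v=p_{-i}^\top v_{-i}\to0$. Thus $(x,p)\in Z_n$, and (S$_n$) forces $p=0$.
\end{proof}

\subsection{Interval Observer Design and Its Limits}
For $m\ge m_0$, let $(A,B)$ be the delay line with state $z_k=(y_{k-1},\dots,y_{k-m})$. The matrix $A$ is non-negative and nilpotent, and the KKL equation $T\circ f=AT+Bh$ is solved by $T=(h\circ f^{-1},\dots,h\circ f^{-m})$. We use the observer
\begin{subequations}\label{eq:obs}
\begin{align}
\hat X_k&=\{x\in\X:z_k-\delta\mathbf 1\le T(x)\le z_k+\delta\mathbf 1\},\\
\varphi_k^+&=\sup q^\top\hat X_k,\qquad\varphi_k^-=\inf q^\top\hat X_k,
\end{align}
\end{subequations}
where only the first $k$ blocks of inequalities are imposed when $k<m$.

Two lemmas describe what limits every KKL-based observer. The first says that a short burst of extreme noise almost reveals the state.

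\begin{lemma}\label{lem:pin}
There is $\kappa$ with the following property. For every $x\in\Lambda$ and every block $I$ of $2m_0$ consecutive integers, there are sign vectors $\sigma_i\in\{\pm1\}^{n_y}$, $i\in I$, such that for all $\eps\ge0$ and $v\in T_x\X$,
\[
\max_{i\in I}\|H_iv-\sigma_i\|\le1+\eps\ \Longrightarrow\ \max_{i\in I}\|H_iv\|\le\kappa\eps.
\]
\end{lemma}
\begin{proof}
Let $\ell_s$ and $\ell'_s$ be the scalar components of the $H_i$ in the first and second halves of $I$. By \eqref{eq:linobs}, the norms $\max_s|\ell_s(v)|$ and $\max_s|\ell'_s(v)|$ are equivalent, uniformly in $x$ and $I$. By duality, $\sum_s\ell_s=-\sum_s\alpha_s\ell'_s$ with $\sum_s|\alpha_s|\le C$. Assign the sign $+1$ to each $\ell_s$ and the sign of $\alpha_s$ to $\ell'_s$, with either choice if $\alpha_s=0$. The hypothesis gives $\ell_s(v)\ge-\eps$ and $\alpha_s\ell'_s(v)\ge-|\alpha_s|\eps$. Hence $\sum_s\ell_s(v)\le C\eps$, and every $|\ell_s(v)|$ is $O(\eps)$. The equivalence of the norms concludes the proof.
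\end{proof}

The second says that a KKL filter loses this information, whatever its readout.

\begin{lemma}\label{lem:mask}
Consider a KKL-based interval observer and $\eps\in(0,1)$. There is $m\ge m_0$ such that the following holds for every $x\in\Lambda$ and $v\in(1-\eps)D_x^m$. For $k>m$, take the record
\begin{equation}\label{eq:record}
y_{k-j}=h(x_{-j})+\delta\sigma_{-j},\qquad1\le j\le k,
\end{equation}
with $\sigma_{-j}=0$ for $j\le m$ and $\|\sigma_{-j}\|\le1$ for $j>m$. Then $\varphi_k^+\ge q^\top(x+\delta v)-o(\delta)$ as $\delta\to0$, uniformly in $k$.
\end{lemma}
\begin{proof}
Choose $x'=x+\delta v+o(\delta)$ in $\X$. For small $\delta$, we have $\|x'-x\|\le\delta/c_o$. Define $y'_{k-j}=y_{k-j}$ for $j\le m$ and $y'_{k-j}=h(f^{-j}(x'))$ for $j>m$. By (A2), the two filter states at time $k$ differ by at most
\[
C\delta\sum_{j>m}\|A^{j-1}\|c_f^{\,j}.
\]
This is the tail of a convergent series. The difference also lies in the range of $(B,AB,\dots,A^{n_z-1}B)$. So, for $m\ge n_z$ large enough, independently of $x$, $v$, $k$ and $\delta$, it can be cancelled by changing the last $n_z$ entries of $y'$ by at most $\eps\delta/2$. For $j\le m$, the modified record satisfies
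\[
\|y'_{k-j}-h(f^{-j}(x'))\|\le(1-\eps)\delta+\eps\delta/2+o(\delta)\le\delta.
\]
Thus $x'\in\CC_k(y',\delta)$, while $y$ and $y'$ give the same $z_k$. Hence $\varphi_k^+\ge q^\top x'$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] Condition (T) holds.
\item[(ii)] There are $C,c,\delta_0>0$ such that, for all $m\ge m_0$, $0<\delta\le\delta_0$, $k\ge0$ and all $\delta$-admissible records, observer \eqref{eq:obs} satisfies
\[
\CC_k(y,\delta)\subset\hat X_k\subset\CC_k(y,(1+\eps)\delta)+\eps\delta\BB
\]
with $\eps=Ce^{-cm}$.
\item[(iii)] For every direction $q$ and every $\eps>0$, some KKL-based interval observer is $\eps$-tight along a sequence $(\delta_s,k_s)$ with $\delta_s\to0^+$ and $k_s\to\infty$.
\end{itemize}
If $\Lambda=\X$, they are also equivalent to:
\begin{itemize}
\item[(iv)] $f$ is $C^1$ structurally stable.
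\end{itemize}
\end{theorem}
\begin{proof}
The implication (ii)$\Rightarrow$(iii) is immediate. The equivalence (i)$\Leftrightarrow$(iv) follows from Lemmas~\ref{lem:mane} and~\ref{lem:T}.

(i)$\Rightarrow$(ii). The first inclusion holds by construction, with equality for $k\le m$. Let $k>m$, let $(x_i)$ be the true orbit, and let $(x'_i)$ be an orbit with $x'_k\in\hat X_k$. By (A3), $\|x'_i-x_i\|\le2\delta/c_o$ for $k-m+m_0\le i\le k$. By (P3), the distance is at most $Ce^{-cm}\delta$ at some time $t$ in this range. Set $\xi_i=x_i$ for $i<t$ and $\xi_i=x'_i$ for $t\le i\le k$. This sequence fits the whole record within $\delta$. It obeys the dynamics except for one jump of size $Ce^{-cm}\delta$.

We remove the jump by iteration. Use the orthogonal projection of $\xi-x_i$ onto $T_{x_i}\X$ as a chart near $x_i$. In these charts, $f$ reads $u\mapsto F_iu+G_i(u)$. Let $C_2$ be the constant of (P2). By compactness of $\Lambda$, the maps $G_i$ are $1/(2C_2)$-Lipschitz on balls of a fixed radius. Given a sequence with dynamical residuals at most $\beta$, (P2) provides a correction of size at most $C_2\beta$ that cancels them in the linear part. The new residuals are at most $\beta/2$. The corrections are summable, and the iterates stay in the balls if $\delta\le\delta_0$, with $\delta_0$ independent of $m$ and $k$. The limit is an orbit within $Ce^{-cm}\delta$ of $(\xi_i)_{0\le i\le k}$. Since $h$ is Lipschitz, (ii) follows.

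(iii)$\Rightarrow$(i). Fix $q$ and $\eps<\min\{1,1/\kappa\}$. Take the observer of (iii) and the integer $m$ of Lemma~\ref{lem:mask}. Let $x\in\Lambda$ and $v\in(1-\eps)D_x^m$. Split the times $i<-m$ into blocks of length $2m_0$, and choose the $\sigma_i$ on each block by Lemma~\ref{lem:pin}. The record \eqref{eq:record} is $\delta$-admissible. At $(\delta_s,k_s)$, tightness and Lemma~\ref{lem:mask} give points $x^s\in\CC_{k_s}(y,(1+\eps)\delta_s)$ with
\[
q^\top(x^s-x)\ge\delta_s(q^\top v-\eps)-o(\delta_s).
\]
By (A3), $(x^s-x)/\delta_s$ is bounded. Any limit point $v'$ lies in $T_x\X$ and satisfies
\[
q^\top v'\ge q^\top v-\eps,\qquad\|H_{-j}v'-\sigma_{-j}\|\le1+\eps\quad\forall j\ge1.
\]
By Lemma~\ref{lem:pin}, $v'/(1+\eps)\in E_x^{m,\kappa\eps}$. Consequently,
\[
\max q^\top D_x^m\le\max q^\top E_x^{m,\kappa\eps}+C\eps\qquad\forall x\in\Lambda,
\]
where $C$ depends only on $c_o$. This inequality persists when $m$ increases, since $D_x^m$ shrinks and $E_x^{m,\kappa\eps}$ grows. A single $m$ therefore serves a finite $\eps$-net of directions, and hence all directions after enlarging $C$. This gives \eqref{eq:E}, and Lemma~\ref{lem:rigid} gives (T).
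\end{proof}

\begin{remark}
Theorem~\ref{th:main} leaves no intermediate case. Either the order $O(\log(1/\eps))$ suffices for every $\eps$, or there are $q$ and $\eps_0>0$ such that every KKL-based observer fails to be $\eps_0$-tight for all small $\delta$ and all large $k$. Since (T) does not involve $h$, adding sensors does not change which case occurs.

For a linear system with $\Lambda=\{0\}$, (T) excludes exactly the eigenvalues of modulus one. It holds on every hyperbolic set. For a volume-preserving map with $\Lambda=\X$, every point is nonwandering, so (T) holds if and only if $f$ is Anosov. It fails for a sampled flow whenever $\Lambda$ contains a nonstationary periodic orbit, because the vector field is then a nonzero bounded tangent solution over the chain recurrent set.
\end{remark}

In the favorable case, the observer also detects faults almost as well as the exact estimate. An empty $\hat X_k$ is never a false alarm, and the following converse holds.

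\begin{corollary}
Let Assumption~\ref{ass} hold with $\Lambda=\X$, and let $f$ be structurally stable. There are $C,c,\delta_0>0$ such that, for even $m\ge2m_0$, $\delta\le\delta_0$ and any record $y$, the condition $\CC_k(y,(1+Ce^{-cm})\delta)=\emptyset$ implies $\hat X_j=\emptyset$ for some $j\le k$.
\end{corollary}
\begin{proof}
Suppose that no $\hat X_j$ is empty. Choose an orbit through $\hat X_j$ for $j=k,k-m/2,\dots$, stopping at the first $j\le m$. Consecutive orbits fit $m/2$ common measurements. By (A3) and (P3), they come within $Ce^{-cm}\delta$ of each other on this overlap. Switching at those times gives a sequence that fits the record within $\delta$ and has jumps at most $Ce^{-cm}\delta$. The orbit given by Lemma~\ref{lem:mane} then fits the record within $(1+Ce^{-cm})\delta$.
\end{proof}

\subsection{Observers with Nonlinear Dynamics}
When (T) fails, one may try an observer that does not forget. An \emph{$L$-Lipschitz interval observer of order $N$} has the form
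\[
z_{k+1}=\Psi_k(z_k,y_k),\quad x_k^\pm=\Phi_k^\pm(z_k),\quad z_k\in[0,1]^N,
\]
with $z_0$ fixed and $\CC_k(y,\delta)\subset[x_k^-,x_k^+]$ up to a horizon $K$. The maps are $L$-Lipschitz in $z$ and may depend arbitrarily on $k$, $\delta$ and $K$, and $\Psi_k$ may depend arbitrarily on $y_k$. No contraction is required.

\begin{theorem}\label{th:memory}
(a) There is a compactly supported $C^\infty$ diffeomorphism $f$ of $\RR^6$ with the following property. Take $h(x)=x$, a closed ball $\Lambda$ containing the support, and a larger open ball $\X$, so that Assumption~\ref{ass} holds. Let $0<\delta\le1/8$, $L\ge2$ and $K\ge K_0(\delta)$. For every $L$-Lipschitz interval observer of order
\[
N\le\frac{K}{40\log_2K\,\log_2L},
\]
there are a $\delta$-admissible record, a time $k\le K$ and a coordinate whose interval has width at least $\delta/4$, although this coordinate varies by at most $\delta/K$ on $\CC_k(y,1/4)$.

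(b) For every system satisfying Assumption~\ref{ass} with $\X$ bounded, there is $L$ such that the following holds for all fixed $\delta,\eps\in(0,1]$. Some $L$-Lipschitz interval observer of order $O(K/\log K)$ is $\eps$-tight in every coordinate at all times $k\le K$.
\end{theorem}

The proof is in the Appendix. For the system in (a), no such observer of fixed order and fixed $L$ stays $1/10$-tight for all time, at any noise level $\delta\le1/8$. Part (b) only serves to show that the growth rate in (a) is exact, and it is not a practical design.

\section{An Illustrative Example}
Consider the example of \cite{dinhtran},
\[
f(x)=\begin{pmatrix}1&-\tau\\\tau&1-\tau^2\end{pmatrix}x,\quad h(x)=x_1^2-x_2^2+x_1+x_2,
\]
where subscripts now denote components and $0<\tau<\sqrt2$. In the coordinate
\[
\zeta=\sqrt{2-\tau}\,(x_1+x_2)+\mathrm i\sqrt{2+\tau}\,(x_1-x_2),
\]
the map $f$ is a rotation by an angle $\theta$ with $2\cos\theta=2-\tau^2$, and
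\[
h=\frac{\operatorname{Re}\zeta}{\sqrt{2-\tau}}+\frac{\operatorname{Im}\zeta^2}{2\sqrt{4-\tau^2}}.
\]
The numbers $e^{\pm\mathrm i\theta}$ and $e^{\pm2\mathrm i\theta}$ are distinct. By Vandermonde's formula, $\zeta$ is a linear function of four consecutive outputs. So (A3) holds with $m_0=4$, as conjectured in \cite{dinhtran}. Assumption~\ref{ass} then holds on any disc $\X=\{|\zeta|<r\}$, with any nonempty compact invariant $\Lambda$.

All adjoint solutions are bounded, so (T) fails. The failure can be seen directly. Fix $x\in\Lambda$ and a KKL-based observer, and take the record \eqref{eq:record} with $k\ge m+8$ and the signs of Lemma~\ref{lem:pin}. Since $D_x$ contains a ball, Lemma~\ref{lem:mask} with $\eps=1/2$ gives a width of at least $c\delta$ for small $\delta$, with $c$ independent of the observer. By Lemma~\ref{lem:pin} with $\eps=0$, the only limit point of $(\CC_k(y,\delta)-x)/\delta$ is zero, so the exact width is $o(\delta)$. The ratio of the two widths is therefore unbounded for every order, every admissible choice of poles and every readout.

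\section{Conclusion}
For $C^1$ Lipschitz backward distinguishable systems without process disturbance, we have characterized when KKL-based interval observers can be made tight at small noise. The criterion is the absence of nonzero bounded adjoint solutions, which on a compact manifold is structural stability. For general Lipschitz observers with a bounded state, the worst-case order grows like $K/\log K$. The characterization does not cover filters with $\rho(A)c_f\ge1$ or filters that change with the noise level. Whether the lower bound also holds for an analytic system is left open.

\appendix
\emph{Proof of Theorem~\ref{th:memory}(a).} The system writes a long message into the response of an oscillator of uncertain frequency, and can later tell any two messages apart in logarithmic time. The embedding of symbolic programs in smooth dynamics is in the spirit of \cite{moore}, and Lemma~\ref{lem:be} separates messages as it does in trace reconstruction \cite{np}.

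\emph{The system.} Consider 18 maps $g_0,\dots,g_{17}$ of $(a,s,b)\in\RR^2\times\mathbb C$. The map $g_0$ is the identity, and each of the others changes one variable:
\begin{gather*}
s\leftarrow(s+1)/2,\qquad s\leftarrow s/2,\qquad b\leftarrow b/2,\\
b\leftarrow e^{\mathrm ia}b+us,\qquad u\in\{0,1\},\\
a\leftarrow2a+\sigma,\quad b\leftarrow2b+\sigma+\mathrm i\sigma',\quad\sigma,\sigma'\in\{-1,0,1\}.
\end{gather*}
On the box $|\xi-4j|\le1$, $|\zeta|\le300$, $\|(a,s,b)\|\le2$ of $\RR^6$, set
\[
f(\xi,\zeta,a,s,b)=\big(300(\xi-4j),\ 4j+\zeta/300,\ g_j(a,s,b)\big).
\]
These are orientation-preserving embeddings of disjoint boxes with disjoint images. By the disc theorem \cite{palais}, \cite[Ch.~8]{hirsch}, they extend to a compactly supported diffeomorphism. We take $\Lambda$ to contain the boxes, which lie in the support.

Any program $(j_k)$, extended by zeros, is executed by
\[
\xi_k=\sum_{i\ge0}4j_{k+i}300^{-i},\qquad\zeta_k=\sum_{i\ge0}4j_{k-1-i}300^{-i},
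\]
as long as $\|(a,s,b)\|\le2$. Put $J=\lceil4\log_2K\rceil$ and $M=\lfloor K/2\rfloor$, with $K$ large in terms of $\delta$. Our records report these two series truncated to $J$ terms, an error below $\delta$, and they report values of norm at most one for $(a,s,b)$. Hence every orbit that fits such a record within $1/4$ executes the same program.

\emph{Writing.} Start from $s=1$, $b=0$ and any $a\in[-\delta,\delta]$. Apply $s\leftarrow(s+1)/2$ and $b\leftarrow b/2$, each $J$ times. Halve $s$ until it equals some $s_*\in(\delta/(2M),\delta/M]$, which takes at most $J$ steps. Apply $b\leftarrow e^{\mathrm ia}b+u_is$ for the letters of a message $u\in\{0,1\}^M$, then idle for $J$ steps. Now
\[
b=s_*P_u(e^{\mathrm ia}),\qquad P_u(X)=\textstyle\sum_{i=1}^Mu_iX^{M-i},
\]
and $|b|\le\delta$ throughout. The record reports $a=b=0$ and the true $s$. An orbit that fits it within $1/4$ satisfies
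\begin{equation}\label{eq:curve}
|b-s_*P_u(e^{\mathrm ia})|\le2^{-J}+Ms_*2^{-J}\le2^{1-J}.
\end{equation}
The program will continue with $J$ more idle steps. So the record up to now depends only on $u$, and the later record of $(\xi,\zeta)$ depends only on the later program.

Cover $[0,1]^N$ by at most $(8L^{4J}/\delta)^N$ cubes of side $L^{-4J}\delta/4$. By the bound on $N$, this number is less than $2^M$. Two distinct messages $u,u'$ thus leave the observer in the same cube.

\emph{Reading.} By Lemma~\ref{lem:be}, there is $a_*\in[-\delta,\delta]$ such that $\beta=s_*P_u(e^{\mathrm ia_*})$ and $\beta'=s_*P_{u'}(e^{\mathrm ia_*})$ satisfy
\[
s_*e^{-c_0/\delta}\le|\beta-\beta'|\le\delta.
\]
Let $a=a_*$ be the true value in both runs. Choose $J'\ge0$ with $\delta/2<2^{J'}\|\beta-\beta'\|\le\delta$. Then $2^{J'}\le3Me^{c_0/\delta}$ and $J'\le J$.

After the idle steps, double $a$ for $J$ steps, choosing $\sigma$ to keep the image of $a_*$ in $[-1,1]$. Then double $b$ for $J'$ steps, keeping the image of $\beta$ in the unit square $[-1,1]^2$, and idle once. From the start of each doubling phase onward, the record reports the image of $a_*$, respectively $\beta$. This continuation is $\delta$-admissible after both messages. It has at most $3J+1$ steps and ends at a time $k\le K$.

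By the Lipschitz bound, the final bounds in the two runs differ by at most $\delta/4$. The two true values of $\operatorname{Re}b$, or those of $\operatorname{Im}b$, differ by more than $\delta/2$. Hence the corresponding interval in the run with message $u$ has width at least $\delta/4$.

On the other hand, an orbit that fits this run within $1/4$ had $|a-a_*|\le2^{-J}$ before the doublings. By \eqref{eq:curve}, it had $|b-\beta|\le(M+2)2^{-J}$. Its final value of $b$ is therefore within $3M(M+2)e^{c_0/\delta}K^{-4}\le\delta/(2K)$ of the true one. This proves (a).

\emph{Proof of Theorem~\ref{th:memory}(b).} Round each measurement, within $\eps\delta/2$, to a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. For a word $u$ of length $k$, take the interval hull of $\CC_k(u,(1+\eps/2)\delta)$ and round it outward to the grid of step $\eps\delta$, with a default value if the set is empty. These bounds are valid and $\eps$-tight. Let $\alpha(u)\in[0,1]^{2n_x}$ be their image under a fixed affine scaling that depends only on $\X$.

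Put $J=\lfloor\log K/(2\log|\Sigma|)\rfloor$. After reading $u$, the observer state has two parts. The first stores the binary code of $u$ with $J$ bits per coordinate. It uses $O(K/\log K)$ coordinates, and distinct words of equal length are at distance at least $2^{-J}$. The second stores $2^{-j}\alpha(uu')$ for every word $u'$ of length $j\le J$. It uses $O(\sqrt K)$ coordinates.

When a letter arrives, the first part is translated by a vector that depends only on the letter and on $k$. The new entries with $j<J$ are twice some old entries. Those with $j=J$ are functions of the first part with values in $[0,2^{-J}]$, so they are $1$-Lipschitz. The update is thus $2$-Lipschitz on the reachable states, and it extends to the cube by McShane's theorem \cite{mcshane} and clipping. The bounds are read from the entry with $j=0$ by a fixed affine map. This proves (b).

\end{document}
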